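# A Concavity Result for Network Design with Erlang Loss and Delay Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketabi and Salzborn proved that the cost of an optimally dimensioned network is concave in the link loads when the design cost is concave and performance depends on ratios of load to capacity. This leaves out the standard models in which capacity is a number of circuits or servers. We replace the ratio hypothesis by the condition that the capacity a link needs for a given grade of service is concave in its offered load. For concave nondecreasing design costs, and performance costs that are concave in the routing at fixed grades, this condition is necessary and sufficient for concavity in every network. Our main step is to prove the condition, with the number of servers treated as a real variable, for Erlang's loss formula with any finite waiting room and for Erlang's delay formula with any waiting penalty of nonincreasing elasticity. Concavity and the optimality of single path routing then follow for networks of such links, including fixed-routing loss networks coupled through the Erlang fixed point. An example shows that the condition can fail when customers abandon.

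**Key words:** Multicommodity network, concave costs, Erlang formulas, loss network, single path routing.

## 1. The Network Design Problem

A network with link set $L$ has to carry finitely many commodities. Commodity $k$ has traffic $t_k>0$ and a finite set $P_k$ of permitted paths, no two of which have the same set of links. A *routing* is a vector $h\ge 0$ of path flows with $\sum_{\mu\in P_k}h_\mu=t_k$ for all $k$. The routings form a polytope $\Lambda$. Its vertices are the *single path routings*, which give each commodity one path. The load of link $e$ is $f_e=\sum_{\mu\ni e}h_\mu$, and $L(f)$ denotes the set of links with $f_e>0$.

The designer chooses a routing and a capacity vector $c$ to minimize the sum of a performance cost and a design cost. Optimizing the capacities first leaves a function $H$ of the routing. If $H$ is concave, the search can be confined to single path routings, and the methods of concave cost network flow apply [5, 17].

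Ketabi and Salzborn [11] proved concavity for

$$H(f)=\min\{\,Y(f)G_0(f,c)+X(c)\;:\;(f,c)\in S\,\}. \tag{1}$$

They assume that $X$ is concave, that $Y\ge0$ is linear, and that the minimum is attained at a vector $c$ with the same support as $f$. Their decisive hypothesis is that, for every vector $\beta\ge0$,

$$0\le G_0(\beta*f,\beta*c)\le G_0(f,c),\qquad (f,c)\in S\Rightarrow(\beta*f,\beta*c)\in S, \tag{2}$$

where $*$ is the componentwise product. On a fixed support, performance can then depend only on the ratios $f_e/c_e$. They name capacities that count circuits, and performance measured by lost calls, as cases in which their conditions cannot be expected to hold.

Much is known about the Erlang formulas that govern these cases. Smith and Whitt [15] showed that blocking falls when load and capacity grow in proportion. Convexity in the number of servers, in the rates, and at constant utilization is studied in [8], [6] and [7], respectively. Bounds and expansions for the inverse formulas are given in [1, 16]. Closest to our question, Özen, Reiman and Wang [13] showed for several Erlang models that the optimal cost *per unit of load* decreases. Concavity requires the *marginal* cost to decrease, which is a stronger property. The inverse of the loss formula is commonly treated as concave in network design (see [14]), but we know of no proof. Nor can it be read off from joint concavity or convexity, since the loss probability is in general neither convex nor concave in the load [6].

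This paper proves a Concavity Theorem that contains the theorem of [11] and covers Erlang loss and delay links, under the cost assumptions of Section 3.1. It also characterizes the link models for which such a theorem can hold. The passage from links to networks is short. It uses the standard fact that an infimum of concave functions is concave [3], together with the familiar device of taking link blocking probabilities as design variables [4]. The main work is the analysis of the Erlang formulas in Section 3.3.

## 2. Loss and delay networks

A *link model* consists of an open interval $U$ of *grades* and a function $\phi(a,c)$ of offered load and capacity. For each $a>0$, the map $c\mapsto\phi(a,c)$ must be strictly decreasing from an interval of positive capacities onto $U$. The *dimensioning function* $\kappa$ is defined by

$$\phi(a,\kappa(a,u))=u\quad(a>0),\qquad \kappa(0,u)=0 .$$

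Three models will be used. In the last two, time is measured in mean service times.

**Ratio links.** Here $\phi=a/c$, $U=(0,\infty)$ and $\kappa(a,u)=a/u$.

**Loss links.** Fix a number $K\ge0$ of waiting places. For $a,c>0$ put

$$I_0(a,c)=a\int_1^\infty e^{-a(w-1)}w^{c}\,dw,\qquad I_K=1+\frac ca\,I_{K-1}\quad(K\ge1). \tag{3}$$

The function $1/I_0$ is the usual continuation of Erlang's loss formula to real $c$ [8]. For integer $c$, the balance equations show that $1/I_K$ is the loss probability of the M/M/$c$/$c+K$ queue. We take $\phi=1/I_K$ and $U=(0,1)$.

**Delay links.** For $c>a>0$, the usual continuation of Erlang's delay formula is $1/J$, where

$$J(a,c)=a\int_1^\infty e^{-a(w-1)}(w-1)w^{c-1}\,dw . \tag{4}$$

Integration by parts gives two further forms:

$$J=1+(c-a)\int_1^\infty e^{-a(w-1)}w^{c-1}\,dw=\frac ac+\Big(1-\frac ac\Big)I_0 . \tag{5}$$

In the first-come first-served M/M/$c$ queue, the waiting time $W$ satisfies $\Pr(W>x)=e^{-(c-a)x}/J$.

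A *penalty of nonincreasing elasticity* is a nondecreasing function $p:[0,\infty)\to[0,\infty)$ with the following property. For some $\tau\ge0$ it vanishes on $[0,\tau]$ and is positive on $(\tau,\infty)$, and there $\log p(x)$ is a concave function of $\log x$. Such a function grows at most polynomially. The grade of a delay link is the expected penalty $\mathbb E\,p(W)$, that is,

$$\phi(a,c)=\frac{\Phi(c-a)}{J(a,c)},\qquad \Phi(d)=d\int_0^\infty p(x)e^{-dx}\,dx, \tag{6}$$

with $U=(0,\sup p)$. This covers the probability of waiting, the tail probabilities $\Pr(W>\tau)$, the mean and all positive moments of $W$, and the mean excess $\mathbb E(W-\tau)^+$.

Lemma 1 below confirms that loss and delay links are link models.

Now give each link $e$ a model $(\phi_e,U_e)$, and let $u=(u_e)$ be a vector of grades. The load offered to link $e$ is

$$a_e(h,u)=\sum_{\mu\ni e}\theta_{e\mu}(u)\,h_\mu . \tag{7}$$

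Taking $\theta_{e\mu}=1$ gives $a_e=f_e$. Other choices describe the thinning of traffic by losses elsewhere.

Capacities $c$ and grades $u$ are *consistent* with $h$ if $u_e=\phi_e(a_e(h,u),c_e)$ on loaded links and $c_e=0$ on the others. Equivalently, $c=c(h,u)$, where

$$c_e(h,u)=\kappa_e(a_e(h,u),u_e).$$

With a performance cost $G$ and a design cost $X$, minimization over all consistent pairs therefore gives

$$H(h)=\inf_u F(h,u),\qquad F(h,u)=G(h,u)+X(c(h,u)). \tag{8}$$

We call $(h,u)$ a *design*. Service constraints are expressed by allowing $G=+\infty$.

## 3. The Concavity Result

### 3.1. ASSUMPTIONS

1. For each link $e$ and each grade $u_e\in U_e$, the function $\kappa_e(\cdot,u_e)$ is concave on $[0,\infty)$.
2. The coefficients $\theta_{e\mu}(u)$ are positive. Their dependence on $u$ is arbitrary.
3. The design cost $X:[0,\infty)^L\to\mathbb R$ is concave. It is nondecreasing in $c_e$ whenever $e$ is not a ratio link. It need not be separable.
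4. For each $u$, the function $G(\cdot,u):\Lambda\to(-\infty,+\infty]$ satisfies the concavity inequality. Its dependence on $u$ is arbitrary. For example, $G(\cdot,u)$ may be linear on a face of $\Lambda$ and $+\infty$ elsewhere. This permits end-to-end service constraints on all paths that carry traffic.
5. $H(h)>-\infty$ for all $h$. The infimum need not be attained.

### 3.2. THE CONCAVITY THEOREM

**THEOREM 1.**

(a) *Under assumptions 1–5, $H$ is concave on $\Lambda$, and so is $F(\cdot,u)$ for every $u$.*

(b) *Assumption 1 holds for ratio links, for loss links with any $K\ge0$, and for delay links with any penalty of nonincreasing elasticity. For these loss and delay links,*

$$\frac{\partial^2\kappa}{\partial a^2}(a,u)<0\qquad\text{for all } a>0,\ u\in U .$$

(c) *If a link model violates assumption 1, then there is a network, consisting of one such link and one ratio link and satisfying assumptions 2–5, in which $H$ is not concave and no single path routing is optimal.*

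*Proof of (a).* Fix $u$ and let $h^0=\lambda h^1+(1-\lambda)h^2$ with $0<\lambda<1$. The offered loads (7) are linear in $h$, so assumption 1 gives

$$c(h^0,u)\ge\lambda c(h^1,u)+(1-\lambda)c(h^2,u),$$

with equality in the coordinates of ratio links. By assumptions 3 and 4,

$$F(h^0,u)\ge\lambda F(h^1,u)+(1-\lambda)F(h^2,u)\ge\lambda H(h^1)+(1-\lambda)H(h^2).$$

Now take the infimum over $u$. ∎

*Proof of (c).* There are a grade $q$ and loads $0\le a^1<a^0<a^2$ such that $\kappa(a^0,q)$ lies strictly below the chord of $\kappa(\cdot,q)$ over $[a^1,a^2]$. Let $\gamma$ be the slope of this chord.

Take two parallel links, the first of the given model and the second a ratio link, with $\theta_{e\mu}=1$. A commodity of size $a^1$, omitted if $a^1=0$, must use link 1. A commodity of size $a^2-a^1$ may use either link. Put $X(c)=c_1$. Put $G=\gamma f_2$ if $u_1\le q$, and $G=+\infty$ otherwise. Then

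$$H=\kappa(f_1,q)+\gamma(a^2-f_1),\qquad a^1\le f_1\le a^2 .$$

This takes the same value at the two single path routings and a smaller value at $f_1=a^0$. ∎

Part (b) is proved in Section 3.3. First we check that *Theorem 1 contains the theorem of* [11].

In the setting (1)–(2), use ratio links and $\theta_{e\mu}=1$. For $A\subset L$, let $1_A$ be its indicator vector. Put $\Gamma_u(A)=G_0(1_A,1_A/u)$ if $(1_A,1_A/u)\in S$, and $\Gamma_u(A)=+\infty$ otherwise; division is componentwise. By (2), $\Gamma_u$ is nonnegative and nondecreasing in $A$. Define

$$G(h,u)=Y(f)\,\Gamma_u(L(f)),$$

with the convention $0\cdot\infty=\infty$. The support of a proper convex combination of two loads contains both supports, so $G$ satisfies assumption 4. For $c=f/u$, applying (2) in both directions shows that $G=Y(f)G_0(f,c)$ if $(f,c)\in S$, and $G=+\infty$ otherwise. The vectors $f/u$ are exactly the capacity vectors with support $L(f)$. Hence (8) equals (1). Since $h\mapsto f$ is linear and onto the set of feasible loads, concavity in $h$ is concavity in $f$.

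### 3.3. THE CONCAVITY RESULT FOR ERLANG LINKS

The idea is to restrict the Erlang formulas to a tangent line of $\kappa(\cdot,u)$. Along such a line they become Laplace transforms in the load, and sign changes can be counted. The first lemma locates the tangent.

**LEMMA 1.** *Loss and delay links are link models, and $\kappa(\cdot,u)$ is smooth on $(0,\infty)$. Each of its tangent lines $c=\alpha+sa$ has $\alpha>0$ and $s>0$. For delay links, $s>1$.*

*Proof.* Write $I_0=\int_0^\infty e^{-x}(1+x/a)^c\,dx$. Differentiating under the integral, and using $\log(1+y)>y/(1+y)$ for $y>0$, gives

$$\partial_cI_0>0,\qquad \partial_aI_0<0,\qquad (a\partial_a+c\partial_c)I_0>0 .$$

The recursion (3) preserves these three inequalities. Also $I_K\to1$ as $c\to0$, and $I_K\to\infty$ as $c\to\infty$.

For delay links, the second form in (5) and $I_0>1$ give $\partial_cJ>0$ and $(a\partial_a+c\partial_c)J>0$. The first form and $\log w<w-1$ give $(\partial_a+\partial_c)J<0$. Moreover $J\to1$ as $c\downarrow a$, and $J\to\infty$ as $c\to\infty$. The function $\Phi(d)=\int_0^\infty p(x/d)e^{-x}dx$ is positive and nonincreasing, and it tends to $\sup p$ as $d\downarrow0$. It is smooth by (6).

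In both cases, then, $\phi(a,\cdot)$ maps onto $U$, and

$$\phi_c<0,\qquad \phi_a>0,\qquad a\phi_a+c\phi_c<0 .$$

For delay links we also have $\phi_a+\phi_c>0$. The implicit function theorem gives smoothness, with $s=-\phi_a/\phi_c$ and $\alpha=(a\phi_a+c\phi_c)/\phi_c$. The stated inequalities follow. ∎

The second lemma is a case of the classical rule of signs for Laplace transforms [9].

**LEMMA 2.** *Let $T(a)=\int_{\mathbb R}e^{-az}g(z)\,dz$ converge absolutely for all $a>0$, where $g$ is not almost everywhere zero. Suppose that $g\le0$ on an interval $A\subset(0,\infty)$, possibly empty or unbounded, and $g\ge0$ outside $A$. If $T(a_0)=T'(a_0)=0$ for some $a_0>0$, then $T''(a_0)>0$.*

*Proof.* Since $T(a_0)=0$, the interval $A$ has endpoints $z_1<z_2\le\infty$. If $z_2=\infty$, then $\int(z-z_1)e^{-a_0z}g\,dz<0$. But this integral equals $-T'(a_0)-z_1T(a_0)=0$. So $z_2$ is finite, and

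$$T''(a_0)=\int(z-z_1)(z-z_2)e^{-a_0z}g(z)\,dz>0 .\qquad∎$$

*Proof of Theorem 1(b).* Ratio links are immediate. For the other links it suffices to prove the inequality for the second derivative, because concavity extends to $a=0$ from $\kappa\ge0=\kappa(0,u)$.

Fix $u$ and $a_0>0$, and write $\kappa(a)=\kappa(a,u)$. Let $\ell(a)=\alpha+sa$ be the tangent at $a_0$. For loss and delay links respectively, put

$$\Psi(a,c)=\frac{I_K(a,c)-1/u}{a},\qquad \Psi(a,c)=\frac{J(a,c)-\Phi(c-a)/u}{a}.$$

Then $\Psi(a,\kappa(a))=0$ and $\Psi_c>0$. By Lemma 1, $T(a)=\Psi(a,\ell(a))$ is defined for all $a>0$. Differentiating twice gives

$$T(a_0)=T'(a_0)=0,\qquad T''(a_0)=-\Psi_c(a_0,\kappa(a_0))\,\kappa''(a_0).$$

It is therefore enough to write $T$ as the transform of a function $g$ that satisfies Lemma 2.

*Step 1: a change of variable.* For $w\ge1$ put

$$\zeta(w)=w-1-s\log w,\qquad\text{so that}\qquad e^{-a(w-1)}w^{sa}=e^{-a\zeta(w)} .$$

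The function $\zeta$ is strictly convex, with $\zeta(1)=0$ and $\zeta'(w)=(w-s)/w$. Each $z>0$ has exactly one preimage $w=w(z)$, and $w>\max(1,s)$. Write $v=w-s>0$. Then $dw/dz=w/v$, so $w$ and $v$ increase with $z$.

Let $\omega\ge0$ be continuous and of polynomial growth. Substituting on each of the at most two monotone branches of $\zeta$ gives

$$\int_1^\infty e^{-a\zeta(w)}\omega(w)\,dw=\int_{\mathbb R}e^{-az}m(z)\,dz\qquad(a>0). \tag{9}$$

Here $m\ge0$ everywhere, $m=0$ below $\min\zeta$, and

$$m(z)=\omega(w)\,w/v\qquad(z>0). \tag{10}$$

For $z\le0$ we shall need only that $m\ge0$.

*Step 2: loss links.* Let $m_0$ be the function in (9) for $\omega=w^\alpha$. By (3), $I_0(a,\ell(a))/a$ is the transform of $m_0$. Along the tangent, the recursion reads

$$\frac{I_K}{a}=\frac1a+\Big(s+\frac\alpha a\Big)\frac{I_{K-1}}{a}.$$

By Tonelli's theorem, $I_K(a,\ell(a))/a$ is thus the transform of the nonnegative function

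$$m_K(z)=1_{\{z>0\}}+s\,m_{K-1}(z)+\alpha\int_{-\infty}^z m_{K-1}(y)\,dy. \tag{11}$$

Each $m_K$ is positive and smooth on $(0,\infty)$. We claim that, for $z>0$,

$$m_K'(z)\le0\quad\Longrightarrow\quad m_K(z)\,m_K''(z)>m_K'(z)^2 . \tag{12}$$

For $K=0$ we have $m_0=w^{\alpha+1}/v$, and hence

$$(\log m_0)'=\frac{\alpha v-s}{v^2},\qquad (\log m_0)''=\frac wv\cdot\frac{2s-\alpha v}{v^3}.$$

If the first expression is nonpositive, the second is positive. This is (12) for $K=0$.

Suppose that (12) holds for $m=m_{K-1}$, and write $M=m_K$. By (11), $M\ge sm$ and $M'=sm'+\alpha m$. At a point where $M'\le0$ we have $sm'<M'\le0$. The induction hypothesis then gives

$$M''=sm''+\alpha m'>\frac{m'}{m}\,(sm'+\alpha m)=\frac{m'M'}{m}\ge0 .$$

Consequently

$$MM''\ge sm\,M''>s\,m'M'\ge (M')^2,$$

which proves (12).

By (12), $m_K''>0$ at every zero of $m_K'$ in $(0,\infty)$. So there is at most one such zero, and at it $m_K'$ changes from negative to positive. It follows that $A=\{z>0:m_K(z)<1/u\}$ is an interval, and that $m_K=1/u$ at no more than two positive points. The function

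$$g=m_K-u^{-1}1_{\{z>0\}}$$

therefore satisfies Lemma 2, and its transform is $T$.

*Step 3: delay links.* Put $\sigma=s-1>0$. Let $m$ be the function in (9) for $\omega=(w-1)w^{\alpha-1}$. By (4), $J(a,\ell(a))/a$ is the transform of $m$. For $z>0$ we have $m=(w-1)w^\alpha/v$, and so

$$E(z):=\frac{z\,m'(z)}{m(z)}=\frac zv\Big(\alpha-\frac{\sigma w}{(w-1)v}\Big). \tag{13}$$

The factor in parentheses is strictly increasing in $z$. The positive factor $z/v$ is increasing too. Indeed,

$$\frac zv=\frac{\zeta(w)-\zeta(s)}{w-s}+\frac{\zeta(s)}{w-s},$$

where $\zeta$ is convex and $\zeta(s)<0$. Hence

$$E(z_1)\ge0,\ \ z_2>z_1\quad\Longrightarrow\quad E(z_2)>E(z_1). \tag{14}$$

Next, define

$$n(x)=p(x)e^{-\alpha x}+\alpha\int_0^x p(y)e^{-\alpha y}\,dy\qquad(x\ge0),$$

and $n(x)=0$ for $x<0$. Since $\ell(a)-a=\alpha+\sigma a$, formula (6) and Tonelli's theorem give

$$\frac{\Phi(\ell(a)-a)}{a}=\Big(\sigma+\frac\alpha a\Big)\int_0^\infty e^{-a\sigma x}p(x)e^{-\alpha x}\,dx=\int_0^\infty e^{-az}\,n(z/\sigma)\,dz .$$

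Thus $T$ is the transform of

$$g(z)=m(z)-n(z/\sigma)/u .$$

For $z\le\sigma\tau$ the second term vanishes, so $g\ge0$ there.

On $(\tau,\infty)$ the functions $p$ and $n$ are positive and locally Lipschitz, and $n'=p'e^{-\alpha x}$ almost everywhere. Let $\eta(x)=xp'_+(x)/p(x)$, where $p'_+$ is the right derivative. By hypothesis, $\eta$ is nonnegative and nonincreasing. Almost everywhere, $xn'(x)/n(x)$ equals

$$\varepsilon(x):=\eta(x)\Big/\Big(1+\alpha x\int_0^1e^{\alpha x(1-y)}\,\frac{p(yx)}{p(x)}\,dy\Big). \tag{15}$$

For fixed $y\in(0,1)$, the ratio $p(yx)/p(x)$ is nondecreasing in $x>\tau$. It is zero while $yx\le\tau$, and afterwards its monotonicity follows from the concavity of $\log p$ in $\log x$. The denominator in (15) is therefore increasing, so $\varepsilon$ is nonnegative and nonincreasing.

For $z>\sigma\tau$ put $R(z)=\log m(z)-\log n(z/\sigma)$. This function is locally Lipschitz, and almost everywhere

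$$zR'(z)=E(z)-\varepsilon(z/\sigma).$$

If the right side is nonnegative at $z_1$, then $E(z_1)\ge0$. By (14) and the monotonicity of $\varepsilon$, the right side is then positive at every $z>z_1$. So $R$ first decreases strictly and then increases strictly, where either phase may be absent.

It follows that $A=\{z>\sigma\tau:R(z)<-\log u\}$ is an interval, and that $g$ has at most two zeros in $(\sigma\tau,\infty)$. Since $g<0$ exactly on $A$, Lemma 2 applies. This completes the proof of Theorem 1. ∎

## 4. Application of the result to telephone and queueing networks

In a circuit-switched network with fixed routing, take loss links with $K=0$ and put

$$\theta_{e\mu}(u)=\prod_{j\in\mu,\ j\ne e}(1-u_j),\qquad b_\mu(u)=1-\prod_{e\in\mu}(1-u_e).$$

The consistency equations of Section 2 are then the Erlang fixed point equations [10], and $b_\mu$ is the resulting blocking probability of path $\mu$. Let a lost call on $\mu$ cost $r_\mu\ge0$, and let $q_\mu$ be the largest blocking probability allowed on $\mu$. Put

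$$G(h,u)=\sum_\mu r_\mu h_\mu b_\mu(u)$$

if $b_\mu(u)\le q_\mu$ on every path with $h_\mu>0$, and $G=+\infty$ otherwise. For fixed $u$, this is linear on a face of $\Lambda$ and infinite elsewhere. Theorem 1 shows that $H$ is concave for every concave nondecreasing $X$, although the load offered to a link depends on the capacities of other links.

In a network of multi-server queues, take delay links with $p(x)=x$ and $\theta_{e\mu}=1$. Replace $b_\mu(u)$ by the mean time $\sum_{e\in\mu}(1+u_e)$ spent on the path. The same conclusion holds. Links of different types may also be mixed.

With ratio links and $G=\sum_ef_eD_e(u_e)$, where $D_e\ge0$, we obtain the road model of [11]. For any concave design cost that is bounded below, Theorem 1 removes the separability assumed there.

**COROLLARY 1.** *Let assumptions 1–5 hold, and let $(h,u)$ be a design of finite cost.*

(a) *Some single path routing $h'$ satisfies $F(h',u)\le F(h,u)$.*

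(b) *Suppose that $(h,u)$ also satisfies $j$ constraints that are linear in $h$ for fixed $u$, such as a bound on the total lost traffic. Then some routing $h'$ satisfies these constraints, has $F(h',u)\le F(h,u)$, and uses at most $j$ more paths than there are commodities.*

(c) *Suppose that all links are loss or delay links and that $X$ is strictly increasing in each capacity. If $h$ splits a commodity, then $(h,u)$ is not a local minimum of $F$.*

*Proof.* For fixed $u$ the permitted routings form a polytope. Write $h$ as a convex combination of its vertices. By concavity of $F(\cdot,u)$, one of them costs no more than $h$. At a vertex, the number of positive coordinates is at most the number of commodities plus $j$. This proves (a) and (b).

For (c), let paths $\mu\ne\nu$ of one commodity both carry flow. Obtain $h^+$ and $h^-$ by moving a small amount of flow from one to the other, in the two directions. Some link $e$ lies on exactly one of these paths, so $a_e(h^+,u)\ne a_e(h^-,u)$. By Theorem 1(b),

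$$c(h,u)\ge\tfrac12\big(c(h^+,u)+c(h^-,u)\big),$$

with strict inequality in coordinate $e$. Hence $F(h,u)>\frac12\big(F(h^+,u)+F(h^-,u)\big)$. ∎

There are also consequences for whole numbers of servers.

**COROLLARY 2.** (a) *For a loss or delay link and a grade $u\in U$, let $a_n$ be the load that $n$ servers can be offered at grade $u$. Then $a_{n+1}-a_n$ is strictly increasing in $n\ge1$.*

(b) *Let assumptions 2–5 hold in a network of loss and delay links. Suppose that $\theta$ does not depend on $u$ and that $G$ is nondecreasing in $u$. Suppose also that raising a positive capacity $c_e$ by at most one unit raises $X$ by at most $\gamma_e$. Then for every design of finite cost there is a single path design with integer capacities whose cost is higher by at most the sum of $\gamma_e$ over the links it uses.*

*Proof.* As $a$ runs through its range, $\phi(a,n)$ increases from $0$ to $\sup U$, by (3), (5) and (6). So $a_n$ exists and $\kappa(a_n,u)=n$. The inverse of a strictly increasing, strictly concave function is strictly convex, which gives (a).

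For (b), apply Corollary 1(a) and round the capacities up. The offered loads are unchanged and no grade increases. ∎

### 4.1. AN EXAMPLE

Assumption 1 is not a general property of many-server queues. Suppose that waiting customers abandon at a rate equal to the service rate. The number $Z$ of customers present is then Poisson with mean $a$, and the fraction who abandon is

$$\phi(a,c)=\mathbb E(Z-c)^+/a .$$

This defines a link model with $U=(0,1)$. Fix any $u\in U$ and write $\kappa=\kappa(a,u)$. From $\mathbb E(Z-\kappa)^+=ua$ we get

$$\kappa-(1-u)a=\mathbb E(\kappa-Z)^+>0 .$$

Also $ua\le(a-\kappa)^++\sqrt a$, so $\kappa\le(1-u/2)a$ for large $a$. By the Chernoff bound,

$$\kappa-(1-u)a\le a\Pr\big(Z\le(1-u/2)a\big)\to0\qquad(a\to\infty).$$

A positive function on $(0,\infty)$ that tends to zero at infinity is not concave. Thus assumption 1 fails at every grade. By Theorem 1(c), there are networks with such a link in which splitting traffic is strictly better than every single path routing.

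## 5. Discussion

Under assumptions 2–5, what decides concavity is the shape of the level curves of a link's performance function. In [11] these curves are rays through the origin. For the Erlang loss and delay links considered here they are strictly concave, and for the link with abandonment they are not concave. By Theorem 1(c), no weaker condition on the individual link models guarantees concavity in every network.

The result has limits. Exact concavity concerns real capacities, while for integer capacities we have only Corollary 2. For loss networks, the theorem concerns the Erlang fixed point model with fixed routing, which approximates the underlying stochastic network. Each link is also described by a single grade. Two simultaneous targets on one link require the maximum of two dimensioning functions, and this need not be concave.

Within these limits, concave cost flow methods can be applied to the Erlang formulas themselves, without first replacing them by square-root approximations of the kind developed in [2]. There is also a consequence for cost sharing. The optimal cost $\inf_u\{r\,au+X(\kappa(a,u))\}$ of a pooled loss or delay facility is concave in $a$ when $r\ge0$ and $X$ is concave and nondecreasing. A concave function of the total load of a coalition is a submodular set function. With real numbers of servers and $X(0)=0$, the corresponding pooling games are therefore concave, a stronger property than the nonemptiness of the core studied in [12, 13].
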